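# Near-optimal Value of Information without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy sensor selection is near-optimal for information gain if the sensors are independent given the quantity of interest. We ask which patterns of dependence among the sensors still allow such a guarantee, and answer this question for every minor-closed class of dependence graphs. For $n$ sensors and treewidth $w\ge1$, a greedy algorithm that adds small blocks of sensors achieves a factor $(1-1/e-\varepsilon)$ with $n^{O(w/\varepsilon)}$ evaluations, however strong the dependence. This exponent is optimal under the Exponential Time Hypothesis, and on grids no constant factor is possible unless $\mathbf P=\mathbf{NP}$. For sensors with arbitrary costs, we prove a similar dichotomy with stars in place of grids. Finally, for additive Gaussian noise with diagonally dominant precision, we show that greedily adding *pairs* achieves a factor $(1-e^{-1/2})$ on every graph and for every signal distribution of finite variance.

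## 1 Introduction

A sensor network can usually afford only a few of its possible measurements, and should take those that reveal the most about a hidden quantity. Consider thermometers that monitor the room temperatures in a building. Krause and Guestrin [1] proved that if the readings are independent given these temperatures, then information gain is submodular. The greedy algorithm [2] is then within a factor $(1-1/e)$ of optimal, and they showed that a better factor is $\mathbf{NP}$-hard.

Unfortunately, neighboring thermometers feel the same draft, so their errors are dependent. One experiment in [1] models this by joining adjacent sensors with additional edges. The selected sensors still predict well, although the analysis no longer applies. This raises our question: *which edges can be added between the sensors without losing the guarantee?*

There is a large literature on selection without submodularity. Correlated noise has been treated by convex relaxations and greedy heuristics [3], and dependent features by optimizing differences of submodular functions [4]. These methods have no constant factor guarantee. Bounds based on the submodularity ratio [5], including those for batch greedy experimental design [6], deteriorate as correlations grow. Batch greedy algorithms achieve $1-e^{-1/(d+1)}$ for functions of supermodular degree [7] or supermodular width [8] at most $d$. Our Proposition 2 gives width at most two for a chain of sensors, and hence a factor $1-e^{-1/3}$. For trees, however, the submodularity ratio can vanish and the width is unbounded. The exact algorithms of [9] require a chain structure on the whole model. Closest in spirit is the treewidth classification of Kelner *et al.* [10], which concerns the sample complexity of the preconditioned Lasso.

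In this paper, we restrict only the dependence among the sensors *given* the hidden variables. The hidden model, and the way each sensor depends on it, are arbitrary. We show that bounded treewidth suffices for a factor $(1-1/e-\varepsilon)$. To our knowledge, no constant factor was known even for feature selection in tree-augmented naive Bayes models [11]. We prove matching limits on the running time and on the class of graphs, and we also settle the case of arbitrary costs. For a standard class of Gaussian noise models, we obtain a constant factor with no restriction on the graph or the condition number.

## 2 The value of information problem with dependent sensors

Let $U$ be the quantity of interest, for example the vector of all hidden nodes, and let $\mathcal S$ be a set of $n$ sensor variables. For $\mathcal A,\mathcal B\subseteq\mathcal S$, write
$$F(\mathcal A)=I(U;\mathcal A),\qquad F(\mathcal A\mid\mathcal B)=F(\mathcal A\cup\mathcal B)-F(\mathcal B).$$
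We assume that $F$ is finite. It is non-decreasing, and $F(\emptyset)=0$. Given positive additive costs $c$ and a budget $L$, we seek a set approximating
$$OPT=\max\{F(\mathcal A):c(\mathcal A)\le L\}.$$
We call this the *budgeted* case. In the *unit-cost* case, $c(\mathcal A)=|\mathcal A|$ and $L$ is an integer. Until Sec. 5, we assume that $F$ can be evaluated exactly.

A graph $G$ on $\mathcal S$ is a *noise graph* if, whenever $\mathcal C$ separates $\mathcal A$ from $\mathcal B$ in $G$, the sets $\mathcal A$ and $\mathcal B$ are independent given $\mathcal C$ and $U$. This holds if every distribution $P(\mathcal S\mid U=u)$ factorizes over the cliques of $G$. The assumption of [1] is that $G$ has no edges.

**Example 1.** *Let $U$ be a fair bit, and let $S_1,\dots,S_d$, $d\ge2$, be random bits whose XOR is $U$. Let $S_0=(S_1,\dots,S_{d-1})$. The star with center $S_0$ is a noise graph. No single sensor is informative, so the greedy algorithm cannot tell these sensors from useless ones. Together the $d$ leaves determine $U$, but no proper subset of them is informative. Hence the submodularity ratio is zero, and the supermodular width is at least $d-1$.* □

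In this example, the pair $\{S_0,S_d\}$ also determines $U$. The information in a large set can thus be found in a small one, provided that we use separating sensors from outside the set. We now make this observation quantitative.

## 3 Block covers and value of information

Submodularity survives across the separators of the noise graph.

**Proposition 2.** *If $\mathcal X\cap\mathcal Y$ separates $\mathcal X\setminus\mathcal Y$ from $\mathcal Y\setminus\mathcal X$ in $G$, then for every $\mathcal B$,*
$$F(\mathcal X\cup\mathcal Y\mid\mathcal B)+F(\mathcal X\cap\mathcal Y\mid\mathcal B)\le F(\mathcal X\mid\mathcal B)+F(\mathcal Y\mid\mathcal B).\qquad\square$$

All proofs are in the Appendix.

### 3.1 Covers from separators

We say that *blocks* $\mathcal P_1,\dots,\mathcal P_q\subseteq\mathcal S$ *cover* a set $\mathcal O$ if
$$F(\mathcal O\mid\mathcal B)\le\sum_jF(\mathcal P_j\mid\mathcal B)\qquad\text{for all }\mathcal B\subseteq\mathcal S.$$
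The classical greedy analysis covers the optimal set by its singletons. It works equally well with small blocks whose total cost is close to that of the optimal set. We obtain such blocks by dividing the graph in the manner of Frederickson [12].

**Proposition 3.** *Let $G$ have treewidth at most $w$, and let $r\ge2$ be an integer. Every $\mathcal O$ is covered by at most $n$ blocks, each of size at most $(2r+1)(w+1)$, whose sizes sum to at most $\frac{r+1}{r-1}|\mathcal O|$.* □

These blocks may contain sensors outside $\mathcal O$, which could be expensive. If $G$ excludes a star $K_{1,t}$ as a minor, Baker's shifting technique [13] avoids them.

**Proposition 4.** *Let $G$ have no $K_{1,t}$ minor, and let $r\ge2$ be an integer. Every $\mathcal O$ is covered by at most $2n$ of its own subsets, each of size at most $(r+1)t$, whose costs sum to at most $(1+1/r)\,c(\mathcal O)$.* □

### 3.2 Covers for Gaussian noise

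Now suppose $S_i=X_i+Z_i$, where $X$ is any square-integrable vector function of $U$, and $Z\sim\mathcal N(0,\Sigma)$ is independent of $U$. We call the noise *diagonally dominant* if, after rescaling the sensors, $Q=\Sigma^{-1}$ satisfies $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$. This class contains the walk-summable models [14], and in particular Gaussian free fields on arbitrary graphs and their marginals.

Here a fractional cover by pairs exists even when the graph has no small separators.

**Proposition 5.** *Under diagonally dominant Gaussian noise, for all $\mathcal O$ and $\mathcal B$ there are sets $\mathcal P_j\subseteq\mathcal O\setminus\mathcal B$ of size at most two, and weights $\lambda_j>0$, such that*
$$F(\mathcal O\mid\mathcal B)\le\sum_j\lambda_jF(\mathcal P_j\mid\mathcal B),\qquad\sum_j\lambda_j=|\mathcal O\setminus\mathcal B|.\qquad\square$$

For a free field, each weight is a conductance times an effective resistance, and the second identity is Foster's theorem [15]. The formula of Guo, Shamai and Verdú [16], which expresses information through estimation error, lets us apply it to non-Gaussian signals.

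## 4 Approximation algorithms

Algorithm 1 applies the benefit-to-cost rule to blocks of sensors. As in [17, 18], it is started from every small seed set.

> **Input:** budget $L$, block size $m$, seed size $d$
> **foreach** $\mathcal Z\subseteq\mathcal S$ with $|\mathcal Z|\le d$ and $c(\mathcal Z)\le L$ **do**
>   $\mathcal B:=\mathcal Z$;
>   **while** some nonempty $\mathcal X\subseteq\mathcal S\setminus\mathcal B$ has $|\mathcal X|\le m$ and $c(\mathcal B\cup\mathcal X)\le L$ **do**
>     add to $\mathcal B$ such an $\mathcal X$ maximizing $F(\mathcal X\mid\mathcal B)/c(\mathcal X)$;
> **return** the best set $\mathcal B$ found
>
> **Algorithm 1:** Block greedy selection.

The algorithm uses $O(n^{d+m+1})$ evaluations of $F$. It does not need to know the noise graph.

### 4.1 The unit-cost case

**Theorem 6.** *Let $G$ have treewidth at most $w$, and let $r\ge7$ be an integer. For unit costs, Algorithm 1 with $m=(2r+1)(w+1)$ and $d=6m$ returns a set $\mathcal A$ with*
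$$F(\mathcal A)\ge(1-1/e-2/r)\,OPT.$$
*Thus a factor $(1-1/e-\varepsilon)$ is achieved with $n^{O((w+1)/\varepsilon)}$ evaluations.* □

The sensors may be discrete or continuous. The theorem includes tree-augmented naive Bayes ($w=1$), and Bayesian experimental design with autoregressive errors of order $w$.

### 4.2 The budgeted case

**Theorem 7.** *Let $G$ have no $K_{1,t}$ minor, and let $r\ge2$ be an integer. For arbitrary costs, Algorithm 1 with $m=(r+1)t$ and $d=trm$ returns a set $\mathcal A$ with $F(\mathcal A)\ge(1-1/e-2/r)\,OPT$.* □

The case $t=3$ includes all sensors whose errors form Markov chains.

### 4.3 Gaussian noise on arbitrary graphs

The *pair greedy algorithm* runs $\lfloor L/2\rfloor$ rounds. Each round adds a set of at most two sensors with the largest gain. If $L$ is even, it starts from the empty set. If $L$ is odd, it starts from every single sensor and keeps the best result.

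**Theorem 8.** *For unit costs and diagonally dominant Gaussian noise, the pair greedy algorithm returns a set $\mathcal A$ with $F(\mathcal A)\ge(1-e^{-1/2})\,OPT$, using $O(Ln^3)$ evaluations.* □

Proposition 5 also gives an online guarantee for any other algorithm. Every set $\mathcal B$ satisfies $OPT\le F(\mathcal B)+L\max_{|\mathcal P|\le2}F(\mathcal P\mid\mathcal B)$.

### 4.4 Hardness of approximation

Our first two lower bounds hold for *explicit models*. These are discrete Bayesian networks consisting of a single root $U$ and the sensors, with all tables listed in full. The domains may grow with the input. In our reductions, $F$ can be evaluated in polynomial time, so the difficulty lies in the selection alone.

The exponent in Theorem 6 has the right order in both parameters.

**Theorem 9.** *Assume the Exponential Time Hypothesis (ETH). There are constants $\kappa,\varepsilon_0>0$ such that the following holds for every $w\ge1$ and $0<\varepsilon\le\varepsilon_0$. No deterministic algorithm achieves a factor $(1-1/e-\varepsilon)$ in time $O(N^{\kappa w/\varepsilon})$ on explicit unit-cost models of size $N$ with a noise graph of treewidth at most $w$.* □

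Thus, under ETH, the factor $(1-1/e)$ can be approached on trees but not attained in polynomial time. Beyond bounded treewidth, the guarantee is lost entirely.

**Theorem 10.** *For explicit models, it is $\mathbf{NP}$-hard to approximate $OPT$ within any constant factor (a) for unit costs, when the noise graph is a rectangular grid, and (b) for arbitrary costs, when the noise graph is a star.* □

A minor-closed class either has bounded treewidth or contains all grids [19]. Theorems 6, 7 and 10 therefore give a complete classification.

**Corollary 11.** *Assume $\mathbf P\ne\mathbf{NP}$, and restrict the noise graph to a minor-closed class. A polynomial time algorithm with access to $F$ can guarantee a constant factor*

- *in the unit-cost case, if and only if the class excludes some grid;*
- *in the budgeted case, if and only if the class excludes some star.*

*Whenever some constant is achievable, so is every constant below $1-1/e$.* □

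Constants above $1-1/e$ are $\mathbf{NP}$-hard already without edges [1]. In the Gaussian setting of Theorem 8, the limit is strictly lower.

**Theorem 12.** *Under the Small-Set Expansion Hypothesis [20], for every $\varepsilon>0$ it is $\mathbf{NP}$-hard to achieve a factor $1/2+\varepsilon$ for unit costs and diagonally dominant Gaussian noise, even if $U$ is a scalar Gaussian.* □

## 5 Approximating information gains

Exact evaluation of $F$ can be intractable, but the sampling method of [1] carries over. Suppose that each sensor has at most $K$ values, that we can sample from the model, and that we can compute $P(\mathbf a)$ and $P(\mathbf a\mid u)$ for partial sensor readings $\mathbf a$.

**Theorem 13.** *Let $\tau,\delta>0$. If $F$ is estimated from $O\big(n^4\tau^{-2}\log^2K\,(n+\log\frac1\delta)\big)$ samples, then with probability at least $1-\delta$, Theorems 6 and 7 hold up to an additive loss of $\tau$.* □

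The whole algorithm thus runs in polynomial time, for fixed $w$ and $\varepsilon$, whenever sampling and inference do. Tree-augmented naive Bayes is one such case.

## 6 Conclusions

We showed that near-optimal observation selection does not require conditional independence. Among minor-closed classes of noise graphs, the only obstructions are grids for unit costs and stars for arbitrary costs. The block algorithm is expensive at high accuracy, which is unavoidable under ETH. For diagonally dominant Gaussian noise, the inexpensive pair rule gives a constant factor on every graph. We have not determined the best constant in that setting: our bounds are $1-e^{-1/2}\approx0.393$ and, conditionally, $1/2$.

## Appendix

*Proof of Proposition 2.* Let $\mathcal C=(\mathcal X\cap\mathcal Y)\cup\mathcal B$, $\mathcal X'=\mathcal X\setminus\mathcal C$ and $\mathcal Y'=\mathcal Y\setminus\mathcal C$. Then $\mathcal C$ separates $\mathcal X'$ from $\mathcal Y'$, so $I(\mathcal Y';\mathcal X'\mid\mathcal C,U)=0$. By the chain rule,
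$$I(U;\mathcal X'\mid\mathcal C,\mathcal Y')\le I(U,\mathcal Y';\mathcal X'\mid\mathcal C)=I(U;\mathcal X'\mid\mathcal C).$$
Writing both ends as differences of $F$ gives the claim. □

*Proof of Proposition 3.* Put $t=w+1$ and $s=rt$. We use induction on $|\mathcal O|$, producing at most $|\mathcal O|$ blocks. If $|\mathcal O|\le2s+t$, take $\mathcal O$ itself, or no block if it is empty.

Otherwise, fix a nice tree decomposition with bags of size at most $t$. Its root and leaves have empty bags. Every internal node either has one child, whose bag differs by one vertex, or two children with the same bag as its own. For a node $x$, let $\mathcal W_x$ be the set of vertices that occur below $x$ but not in its bag. The count $|\mathcal O\cap\mathcal W_x|$ is zero at the leaves and $|\mathcal O|$ at the root. It grows by at most one at a node with one child, and is additive at a node with two. Hence a lowest node $x$ with count at least $s$ has count $a\in[s,2s]$.

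Let $\mathcal C$ be the bag of $x$, and set
$$\mathcal X=(\mathcal O\cap\mathcal W_x)\cup\mathcal C,\qquad\mathcal Y=(\mathcal O\setminus\mathcal W_x)\cup\mathcal C.$$
The bag separates $\mathcal W_x$ from the remaining vertices. By monotonicity and Proposition 2, $F(\mathcal O\mid\mathcal B)\le F(\mathcal X\mid\mathcal B)+F(\mathcal Y\mid\mathcal B)$ for all $\mathcal B$. Moreover, $|\mathcal X|\le2s+t$, and
$$|\mathcal X|\le a+t\le\tfrac{r+1}{r-1}(a-t),\qquad|\mathcal Y|\le|\mathcal O|-(a-t)<|\mathcal O|.$$
Adding $\mathcal X$ to the inductive cover of $\mathcal Y$ completes the proof. □

*Proof of Proposition 4.* Define a graph $G_{\mathcal O}$ on $\mathcal O$ by joining two vertices if $G$ has a path between them with no interior vertex in $\mathcal O$. The vertices of $\mathcal O$ on any path of $G$ form a path of $G_{\mathcal O}$. Hence separation in $G_{\mathcal O}$ implies separation in $G$.

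Every connected set in $G_{\mathcal O}$ has fewer than $t$ neighbors. Otherwise, contracting it together with the interiors of the corresponding paths would produce a $K_{1,t}$ minor of $G$. In particular, $G_{\mathcal O}$ has maximum degree below $t$, and every layer of a breadth-first search has at most $t$ vertices.

Run such a search in each component. Choose $\sigma\in\{0,\dots,r-1\}$ so that the layers with index congruent to $\sigma$ modulo $r$ have total cost at most $c(\mathcal O)/r$. In each component, for each $j\ge-1$, make a block of the layers $\sigma+jr,\dots,\sigma+(j+1)r$, discarding empty blocks. The chosen layers are counted at most twice and all others once, which gives the stated bounds.

Order the blocks by component and then by depth. Each block meets the union of its predecessors in one layer or in the empty set. This intersection separates the rest of the block from the rest of that union. Repeated use of Proposition 2 shows that the blocks cover $\mathcal O$. □

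*Proof of Proposition 5.* We may assume that $\mathcal O\cap\mathcal B=\emptyset$ and that the sensors have been rescaled. We measure information in nats.

Diagonal dominance passes to principal submatrices. It also passes to Schur complements, since eliminating index $k$ gives entries $Q'_{ij}=Q_{ij}-Q_{ik}Q_{kj}/Q_{kk}$ with
$$\sum_{j\ne i,k}|Q'_{ij}|\le Q_{ii}-|Q_{ik}|+\frac{|Q_{ik}|(Q_{kk}-|Q_{ik}|)}{Q_{kk}}=Q'_{ii}.$$

Write $Z_{\mathcal O}=\Gamma Z_{\mathcal B}+Z'$, where $Z'$ is independent of $(U,Z_{\mathcal B})$. The precision $\tilde Q$ of $Z'$ is a principal submatrix of a Schur complement of $Q$, so it is diagonally dominant. Therefore
$$\tilde Q=\sum_{i<k}|\tilde Q_{ik}|(e_i\pm e_k)(e_i\pm e_k)^\top+\sum_i\Big(\tilde Q_{ii}-\sum_{k\ne i}|\tilde Q_{ik}|\Big)e_ie_i^\top=\sum_jv_jv_j^\top,$$
where the sign is that of $\tilde Q_{ik}$, and each $v_j\ne0$ has a support $\mathcal P_j$ of size at most two. Let
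$$\lambda_j=\operatorname{Var}(v_j^\top Z')=v_j^\top\tilde Q^{-1}v_j.$$
Then $\sum_j\lambda_j=\operatorname{tr}(\tilde Q^{-1}\tilde Q)=|\mathcal O|$.

Given the readings $S_{\mathcal B}$, observing a sensor of $\mathcal O$ is equivalent to observing the corresponding coordinate of $S_{\mathcal O}-\Gamma S_{\mathcal B}=X'+Z'$. Here $X'=X_{\mathcal O}-\Gamma X_{\mathcal B}$ is a function of $U$.

The formula of [16] states that, for a square-integrable vector $V$ and an independent Gaussian vector $W$ with precision $\Lambda$,
$$I(V;V+W)=\tfrac12\int_0^1\operatorname{tr}\big(\Lambda\,\mathbb E\operatorname{Cov}(V\mid\sqrt s\,V+W)\big)\,ds.$$
Applying it conditionally on $S_{\mathcal B}$ gives
$$F(\mathcal O\mid\mathcal B)=\operatorname{tr}(\tilde QM)=\sum_jv_j^\top Mv_j,\qquad M=\tfrac12\int_0^1\mathbb E\operatorname{Cov}(X'\mid S_{\mathcal B},\sqrt sX'+Z')\,ds.$$
The scalar $v_j^\top(X'+Z')$ can be computed from $\mathcal P_j\cup\mathcal B$. By data processing and the same formula,
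$$F(\mathcal P_j\mid\mathcal B)\ge\frac1{2\lambda_j}\int_0^1\mathbb E\operatorname{Var}\big(v_j^\top X'\mid S_{\mathcal B},v_j^\top(\sqrt sX'+Z')\big)\,ds\ge\frac{v_j^\top Mv_j}{\lambda_j}.$$
The last step holds because conditioning on the whole vector $\sqrt sX'+Z'$ can only decrease the expected variance. Multiply by $\lambda_j$ and sum. □

The analysis of Algorithm 1 uses the following lemma.

**Lemma 14.** *Let $\mathcal Z$ be a seed, and let $\mathcal P_1,\dots,\mathcal P_q$ be blocks of size at most $m$ and total cost at most $x$, where $x>0$. Suppose that a number $\Phi$ satisfies $\Phi-F(\mathcal B)\le\sum_jF(\mathcal P_j\mid\mathcal B)$ for all $\mathcal B\supseteq\mathcal Z$. Suppose also that $y\ge0$ satisfies $c(\mathcal Z)+y+c(\mathcal P_j)\le L$ for all $j$. Then the run from $\mathcal Z$ ends with*
$$\Phi-F(\mathcal B)\le e^{-y/x}\max\{\Phi-F(\mathcal Z),0\}.$$

*Proof.* The deficit $\Delta=\Phi-F(\mathcal B)$ never increases. Suppose that $\Delta>0$ and that at most $y$ has been spent beyond the seed. Then all sets $\mathcal P_j\setminus\mathcal B$ are affordable, and a nonempty one has benefit-to-cost ratio at least $\Delta/x$. So the run continues, and its next block $\mathcal X$ leaves a deficit of at most $(1-c(\mathcal X)/x)\Delta\le e^{-c(\mathcal X)/x}\Delta$. Multiplying these bounds proves the claim. □

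*Proof of Theorem 6.* If some seed is optimal, we are done. Assume otherwise, so that $L>6m$. Put $\gamma=\frac{r-1}{r+1}\ge\frac34$ and $D=L/\gamma$. By Proposition 3, an optimal set has a cover of total size at most $D$. Thus $OPT-F(\mathcal B)\le\sum_jF(\mathcal P_j\mid\mathcal B)$ for all $\mathcal B$.

We first build a good seed from blocks of this cover. Suppose that the blocks chosen so far have union $\mathcal Z$ and sizes summing to $a<4m$. The deficit $\Delta=OPT-F(\mathcal Z)$ is positive, and the gains of the unchosen blocks sum to at least $\Delta$. So some unchosen block has $F(\mathcal P\mid\mathcal Z)\ge|\mathcal P|\Delta/(D-a)$. Choosing it multiplies the deficit by at most $(D-a-|\mathcal P|)/(D-a)$. Stop when $4m\le a<5m$. The product telescopes, so with $x=D-a$,
$$OPT-F(\mathcal Z)\le(x/D)\,OPT.$$

Apply Lemma 14 to the unchosen blocks, with $y=L-a-m>0$. The final deficit is at most $(x/D)e^{-y/x}OPT$. Let
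$$z=\gamma-\frac yx=\frac{(1-\gamma)a+m}{x}\le\frac a{2x}.$$
Since $0\le z\le1$, we have $e^z\le1+2z\le D/x$. The deficit is therefore at most $e^{-\gamma}OPT\le(1/e+2/r)\,OPT$. □

*Proof of Theorem 7.* Let $\mathcal O$ be optimal. If $|\mathcal O|\le d$, it is a seed. Otherwise, let $\mathcal Z_0$ consist of its $d$ most expensive sensors, and put $\mathcal R=\mathcal O\setminus\mathcal Z_0$.

The graph $G_{\mathcal O}$ from the proof of Proposition 4 is $t$-colorable. Hence $\mathcal Z_0$ contains an independent set of size $rm$, which we split into groups $\mathcal I_1,\dots,\mathcal I_r$ of size $m$. Write $\mathcal I_{>j}$ and $\mathcal I_{\ge j}$ for the corresponding unions. The set $\mathcal O\setminus\mathcal I_{\ge j}$ separates $\mathcal I_j$ from $\mathcal I_{>j}$, so Proposition 2 gives
$$F(\mathcal O)-F(\mathcal O\setminus\mathcal I_j)\le F(\mathcal O\setminus\mathcal I_{>j})-F(\mathcal O\setminus\mathcal I_{\ge j}).$$
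The right sides sum to at most $OPT$. So for some $j$, we have $\Phi:=F(\mathcal O\setminus\mathcal I_j)\ge(1-1/r)\,OPT$.

Take the seed $\mathcal Z=\mathcal Z_0\setminus\mathcal I_j$, and cover $\mathcal R$ using Proposition 4. Each block consists of at most $m$ sensors of $\mathcal R$, and so costs at most $c(\mathcal I_j)$. Also, $\Phi-F(\mathcal B)\le F(\mathcal R\mid\mathcal B)$ for $\mathcal B\supseteq\mathcal Z$. Lemma 14 applies with $y=c(\mathcal R)$ and $x=(1+1/r)y$, and yields
$$F(\mathcal A)\ge(1-e^{-r/(r+1)})(1-1/r)\,OPT\ge(1-1/e-2/r)\,OPT.\qquad\square$$

*Proof of Theorem 8.* The case $L=1$ is solved exactly. Otherwise let $k=2\lfloor L/2\rfloor$, and consider a run whose starting set lies in an optimal set $\mathcal O$. Throughout this run, $|\mathcal O\setminus\mathcal B|\le k$. By Proposition 5, each round gains at least $(OPT-F(\mathcal B))/k$. The final deficit is at most $(1-1/k)^{k/2}OPT\le e^{-1/2}OPT$. □

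**The models used in Theorems 9 and 10.** Both reductions use additive secret sharing [21]. To *split* a binary vector into $k$ summands is to draw $k$ uniformly random vectors with that sum modulo two. Any $k-1$ of them are independent of the vector.

We take $U=(E,Y)$, where the *secret* $Y$ is uniform on $\{0,1\}^b$ and independent of the *scenario* $E$. Every sensor reports $E$, and possibly some summands. Given $E=e$, a set $\mathcal A$ will either determine $Y$, in which case we say that it *opens* $e$, or be independent of $Y$. With $g(\mathcal A)=\Pr[\mathcal A\text{ opens }E]$, every nonempty $\mathcal A$ satisfies
$$F(\mathcal A)=H(E)+b\,g(\mathcal A)\quad\text{bits}.\tag{A.1}$$
The value $g(\mathcal A)$ can be computed by Gaussian elimination in each scenario.

*Proof of Theorem 9.* Write $\alpha=1-1/e$. We use two published results.

- Under ETH, there is $\sigma>0$ such that 3SAT with $M$ clauses cannot be decided in time $O(2^{\sigma M})$ [22].
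- For each $\delta>0$, a formula can be mapped in polynomial time to a set system on a universe $\Omega$ and an integer $L$ with the following property. If the formula is satisfiable, $L$ sets cover $\Omega$. Otherwise, any $L$ sets cover at most a fraction $\alpha+\delta$ [23].

Fix $w$ and $\varepsilon\le1/96$, and put
$$k=\Big\lfloor\frac w{48\varepsilon}\Big\rfloor,\qquad\beta=\frac w{6k},\qquad\delta=\frac\beta{10}.$$
Then $k\ge w/(96\varepsilon)$ and $8\varepsilon\le\beta\le1/12$. These parameters are constants as $M\to\infty$. Given a formula, build its set system. We may assume $L\ge k$, since otherwise enumeration decides the formula in polynomial time. Let $q=\lfloor L/k\rfloor\ge L/(2k)$.

*Labels.* Divide the clauses into $k$ groups of at most $\lceil M/k\rceil$ clauses, with variable sets $V_1,\dots,V_k$. A *label* for group $j$ is an assignment to $V_j$ that satisfies the group. If some group has no label, reject. A tuple of labels, one per group, is *consistent* if its labels agree on shared variables. Such a tuple is a satisfying assignment.

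Choose a family of $\mathrm{poly}(M)$ hash functions with a constant range, under which distinct strings of the same length at most $3M$ collide with probability at most $2^{-20k}/10$. Reading a constant number of random positions in a code of constant relative distance gives such a family. Under a hash function $h$, the *type* of a label $a$ for group $j$ consists of $j$ and the values $h(a|_{V_j\cap V_{j'}})$ for all $j'$. A tuple of types, one per group, *matches* if for all $j,j'$ the two values associated with $V_j\cap V_{j'}$ agree. Consistent labels always have matching types. Inconsistent labels have matching types with probability at most $2^{-20k}/10$.

*The model.* There are $q$ clusters of sensors. Each has $w$ *hubs*, and one *leaf* $(C,j,a)$ for every set $C$ of the set system, group $j$, and label $a$ for $j$. The budget is $L$. There are two kinds of scenario.

- With probability $1/(1+\beta)$, $E$ is a uniform element $\omega\in\Omega$. The leaves with $\omega\in C$ report $Y$.
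- Otherwise, $E=(i,h)$ for a uniform cluster $i$ and hash function $h$. For every matching tuple of types, independently split $Y$ into $k$ summands, and assign one to each type in the tuple. Each leaf of cluster $i$ reports all summands assigned to its type. The list consisting of $Y$ and all these summands is then split among the $w$ hubs of cluster $i$.

A set opens $(i,h)$ exactly if it contains all hubs of cluster $i$, or $k$ leaves of that cluster with matching types.

As a Bayesian network, each hub has as parents $U$ and the earlier hubs of its cluster. Each leaf is a function of $U$ and the hubs of its cluster. Joining the hubs of each cluster to one another and to its leaves thus gives a noise graph of treewidth $w$. Take $b=\lceil\sqrt M\rceil$. The number of types is constant, so each table has size $2^{O(\sqrt M)}$. The model has size $N\le2^{3M/k+o(M)}$, and $H(E)=O(\log M)$.

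*The decision procedure.* Run a $(\alpha-\varepsilon)$-approximation algorithm to obtain $\mathcal A$. Call a cluster *light* if $\mathcal A$ has at most $20k$ sensors in it. Accept if the selected leaves of a light cluster contain a consistent tuple. Otherwise, greedily extend the sets named by the leaves of $\mathcal A$ to $L$ sets, and accept if they cover more than a fraction $\alpha+\delta$ of $\Omega$. Only satisfiable formulas are accepted.

Suppose that a satisfiable formula is not accepted. Take $L$ sets covering $\Omega$. Place $k$ of them in each cluster, with the labels of a satisfying assignment, and place the rest arbitrarily. This selection opens every scenario, so $OPT=H(E)+b$.

Let $\eta$ be the fraction of clusters all of whose hubs lie in $\mathcal A$. At most $L/(20k)\le q/10$ clusters are not light. A light cluster has at most $2^{20k}$ selected tuples, all inconsistent, so it contains a match with probability at most $1/10$. Hence $\mathcal A$ opens at most a fraction $\eta+1/5$ of the scenarios $(i,h)$.

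Let $\rho$ be the fraction of $\Omega$ left uncovered by the leaves of $\mathcal A$. The selected hubs leave room for at least $\eta qw\ge3\beta\eta L$ greedy steps. Each step multiplies the uncovered fraction by at most $1-1/L$. As the procedure did not accept, $\rho e^{-3\beta\eta}\ge1/e-\delta$. Since $1/e-\delta\ge1/3$, this gives $\rho\ge1/e-\delta+\beta\eta$. Therefore
$$g(\mathcal A)\le\frac{1-\rho+\beta(\eta+1/5)}{1+\beta}\le\frac{\alpha+0.3\beta}{1+\beta}\le\alpha-\frac\beta4\le\alpha-2\varepsilon.$$
By (A.1), $F(\mathcal A)/OPT\le g(\mathcal A)+H(E)/b<\alpha-\varepsilon$ for large $M$, a contradiction.

The procedure thus decides 3SAT. For large $M$ we have $N\le2^{4M/k}$, so $N^{\kappa w/\varepsilon}\le2^{384\kappa M}$. The remaining work is $2^{O(M/k)}\le2^{O(\varepsilon_0M)}$, with absolute constants in the exponents. Choosing $\kappa$ and $\varepsilon_0$ small in terms of $\sigma$ contradicts ETH. □

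*Proof of Theorem 10.* Fix an integer $k$. We reduce from Label Cover [23, 24]. For some constant alphabet size, the input is a biregular bipartite graph with a set of accepted label pairs on each edge. It is $\mathbf{NP}$-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $k^{-3}$.

We may assume that the graph is regular. To see this, take $|V_2|$ copies of the side $V_1$ and $|V_1|$ copies of the side $V_2$, and repeat the constraints between every two opposite copies. This preserves the optimal fraction. Let the budget $L$ be the number of vertices.

A *terminal* is a pair $(v,a)$ of a vertex and a label. Given an edge $uv$, draw an independent uniform $R_{aa'}\in\{0,1\}^b$ for each accepted pair, and let $R$ be the list of these vectors. The *share* of $(u,a)$ is $(R_{aa'})_{a'}$, and that of $(v,a')$ is $(Y+R_{aa'})_a$. All other shares are empty. A collection of shares is independent of $Y$ unless it includes both terminals of an accepted pair.

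(a) Let $T=2Lk$. The sensors form a grid with rows $0,\dots,T$, in which each terminal owns $T$ consecutive columns. The scenario $E=(uv,p)$ consists of a uniform edge and a uniform $p\in\{1,\dots,T\}$.

- The *carriers* are the sensors of row $p$, together with those in rows $1,\dots,p$ of each terminal's $p$-th column. They report $R$.
- In row $0$, the sensors in columns $p,\dots,T$ of a terminal report its share.

Given $U$, the first sensor of row $p$ draws $R$. Every other reading is constant or a function of one neighbor, lying in the previous column or the next row. So the model is a Bayesian network, and the grid is a noise graph. With $b=k\lceil\log_2|\mathrm{dom}\,E|\rceil$, it has polynomial size, and $H(E)\le b/k$.

If a labeling satisfies all edges, select the last row-$0$ sensor of each of its $L$ terminals. Then $g=1$ and $OPT\ge b$.

In the other case, let $|\mathcal A|\le L$. A fixed sensor is a carrier for at most two values of $p$, so $\mathcal A$ contains a carrier with probability at most $2L/T=1/k$. Let $\Lambda(v)$ be the set of labels $a$ for which $\mathcal A$ contains a row-$0$ sensor of $(v,a)$. At most $L/k$ vertices have $|\Lambda(v)|>k$, and they touch at most a fraction $2/k$ of the edges.

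Consider the remaining edges whose two lists contain an accepted pair. Choosing a random label from each nonempty list satisfies each such edge with probability at least $k^{-2}$. So they form at most a fraction $1/k$ of all edges. Altogether $g(\mathcal A)\le4/k$, and $OPT\le5b/k$ by (A.1). Since $k$ is arbitrary, the claim follows.

(b) Let $E$ be a uniform edge, and choose $b$ by the same formula. Use one unit-cost sensor per terminal, reporting its share, and a center of cost $L+1$, reporting $R$. The star is a noise graph. The center cannot be selected, so the same analysis applies. □

*Proof of Theorem 12.* The hypothesis [20] implies that the following problem is $\mathbf{NP}$-hard for each $\eta>0$. Given a regular graph with normalized adjacency matrix $W$ and an integer $L$, distinguish between two cases:

1. Some set $\mathcal A$ of size $L$ has $\mathbf 1_{\mathcal A}^\top W\mathbf 1_{\mathcal A}\ge(1-\eta)L$.
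2. Every set $\mathcal A$ of size $L$ has $\mathbf 1_{\mathcal A}^\top W\mathbf 1_{\mathcal A}\le\eta L$.

Take $\eta$ small with $\sqrt\eta$ rational, and let $\rho=1-\sqrt\eta$. Let $S_i=\theta U+Z_i$, where $U$ is standard normal, $\theta=\eta/L$, and $Z$ has the diagonally dominant precision $Q=I+\rho W$. Then
$$F(\mathcal A)=\tfrac12\ln\big(1+\theta^2J(\mathcal A)\big),\qquad J(\mathcal A)=\mathbf 1^\top(\Sigma_{\mathcal A\mathcal A})^{-1}\mathbf 1.$$
By monotonicity, it suffices to consider $|\mathcal A|=L$. Since $(\Sigma_{\mathcal A\mathcal A})^{-1}\preceq Q_{\mathcal A\mathcal A}$, we always have $J(\mathcal A)\le2L$, and in case 2 we have $J(\mathcal A)\le(1+\eta)L$.

The eigenvalues of $W$ lie in $[-1,1]$. On this interval, convexity gives
$$\frac1{1+\rho\lambda}\le\frac{1+\lambda}{2(1+\rho)}+\frac{1-\lambda}{2(1-\rho)}.$$
For the set in case 1, it follows that $\mathbf 1_{\mathcal A}^\top\Sigma\mathbf 1_{\mathcal A}\le L\big(\frac1{1+\rho}+\frac{\sqrt\eta}2\big)$. By Cauchy–Schwarz,
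$$J(\mathcal A)\ge\frac{L^2}{\mathbf 1_{\mathcal A}^\top\Sigma\mathbf 1_{\mathcal A}}\ge(2-O(\sqrt\eta))L.$$
Finally, $\theta^2J\le2\eta^2$, so $F=(1-O(\eta^2))\,\theta^2J/2$. The optimum in case 2 is thus at most $1/2+O(\sqrt\eta)$ times the optimum in case 1. □

*Proof of Theorem 13.* For $\mathcal A=\{S_1,\dots,S_\ell\}$,
$$F(\mathcal A)=\sum_i\big[H(S_i\mid S_{<i})-H(S_i\mid S_{<i},U)\big].$$
Evaluating these entropies at sampled values of the conditioning variables gives an unbiased estimate, bounded in absolute value by $n\log K$. Let $\xi=\tau/(8n)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the stated number of samples estimates all $2^n$ values of $F$ within $\xi$.

Every estimated gain then has error at most $2\xi$. In Lemma 14, replace $\Delta$ by $\tilde\Delta=\Delta-2q\xi$. While $\tilde\Delta>0$ and at most $y$ has been spent, some affordable block has estimated ratio at least $\tilde\Delta/x$. The chosen block $\mathcal X$ therefore leaves $\tilde\Delta$ at most $e^{-c(\mathcal X)/x}\tilde\Delta+2\xi$. There are at most $n$ steps and $q\le2n$, so the bound of the lemma worsens by at most $6n\xi$. Choosing the best run loses another $2\xi$, for a total of at most $\tau$. □
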